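# Sharp Finite-Time Guarantees for Iterated CVaR Sparse Sampling in POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse sampling with the Iterated Conditional Value-at-Risk (ICVaR) objective plans in a POMDP by growing a random tree of particle beliefs. The error bound that Pariente and Indelman proved for it grows like $\alpha^{-n}$ at depth $n$ and risk level $\alpha$. We determine the worst-case error of the same algorithm up to universal constants, jointly in the horizon, risk level, number of actions, branching factor and confidence level. For $\alpha\le1/2$, discount at least $1/2$, effective horizon $H$ and branching factor $N_b$, it is

$$H\min\Big\{1,\sqrt{\frac{H^2\ln(|A|/\alpha)+\ln(1/\delta)}{\alpha N_b}}\Big\}.$$

The general formula covers all $\alpha\in(0,1]$, and so gives the exact order of the error of classical sparse sampling as well. The policy obtained by replanning at every step obeys the same upper bound. We also extend the guarantee from the particle belief MDP to the original POMDP. There the number of particles must grow exponentially with the depth, and we identify the base of the exponential exactly.

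## 1 Introduction

An agent that acts on noisy observations may need protection against rare, costly outcomes, which an expected-cost objective does not give. Risk-averse Partially Observable Markov Decision Processes (POMDPs) model this need. Online planners for them rely on sampling, so their reliability depends on how sampling error accumulates through the search tree.

The Conditional Value-at-Risk (CVaR) averages the worst $\alpha$-fraction of outcomes [Rockafellar and Uryasev, 2000]. Applying it at every step gives the Iterated CVaR (ICVaR), which admits a Bellman equation [Hardy and Wirch, 2004; Ruszczyński, 2010; Du et al., 2023]. For tabular MDPs with a generative model and $H=1/(1-\gamma)$, Deng et al. [2025] show that $\tilde O(H^4/(\alpha^2\epsilon^2))$ samples per state-action pair suffice, and $\tilde O(H^3/\epsilon^2)$ when $\alpha\ge\gamma$. Their lower bound is of order $(1-\gamma\alpha)H^4/(\alpha\epsilon^2)$. These results require a finite state space and do not cover trees of beliefs.

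Sparse sampling [Kearns et al., 2002] has no dependence on the size of the state space. Lim et al. [2023] carried it to risk-neutral POMDPs through the particle belief MDP (PB-MDP). In stochastic programming, the analogous conditional sampling method has risk-neutral upper and lower bounds due to Shapiro [2006] and Reaiche [2016].

The closest work is that of Pariente and Indelman [2026a], who introduced ICVaR Sparse Sampling. For costs in $[0,1]$, their main theorem bounds its error, relative to the PB-MDP, by a quantity of order

$$\frac{\gamma}{\alpha}\Big(\sum_{j=0}^{n-1}\frac{n+1-j}{\alpha^{j}}\Big)\sqrt{\frac{n\ln(|A|N_b)+\ln(1/\delta)}{N_b}}. \tag{1}$$

Their later paper [2026b] notes that the factor $\alpha^{-n}$ makes this bound vacuous at long horizons. It obtains polynomial bounds for a different objective, in which CVaR acts only on the immediate cost.

We keep the ICVaR objective and the algorithm, and make three contributions. First, we replace (1) by a bound that is at most quadratic in the horizon and has no factor $\ln N_b$. The bound also controls the loss of the executed policy. Second, we prove a matching lower bound on the estimation error for every risk level, number of actions and branching factor. Third, we bound the gap between the ICVaR values of the PB-MDP and the POMDP, and prove that its exponential rate of growth is optimal.

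## 2 Preliminaries

We write $f\lesssim g$ if $f\le Cg$ for a universal constant $C$, and $f\asymp g$ if this holds in both directions.

### 2.1 Partially Observable Markov Decision Process

A POMDP $M=(X,A,Z,T,O,c,\gamma)$ has Borel state and observation spaces $X$ and $Z$, and $K=|A|<\infty$ actions. The transition kernel is $T(dx'|x,a)$. The observation density $O(z|x')$ is taken with respect to a $\sigma$-finite measure $dz$. The discount is $\gamma\in(0,1]$.

We normalize the cost so that $c(x,a)\in[0,1]$. For a cost range $\Delta R$, multiply all errors by $\Delta R$. A belief $b$ is a distribution on $X$, updated by Bayes' rule. We write $bf=\int f\,db$ and $c(b,a)=b\,c(\cdot,a)$.

### 2.2 Conditional Value at Risk

Fix $\alpha\in(0,1]$. Call a random variable $\xi$ *admissible* if $0\le\xi\le1/\alpha$ and $\mathbb E\xi=1$. The CVaR of a bounded $Y$ has the standard primal and dual forms

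$$\mathcal C(Y)=\min_{w\in\mathbb R}\Big\{w+\frac1\alpha\mathbb E(Y-w)^+\Big\}=\max_{\xi\text{ admissible}}\mathbb E[\xi Y]. \tag{2}$$

Any $w$ with $P(Y>w)\le\alpha\le P(Y\ge w)$ attains the minimum. If $Y\in[0,H]$, we take $w\in[0,H]$. The maximum is attained by the $\xi$ that equals $1/\alpha$ on $\{Y>w\}$, zero on $\{Y<w\}$, and a suitable constant on $\{Y=w\}$. These choices can be made measurably in any parameters.

The functional $\mathcal C$ is monotone, subadditive and positively homogeneous, and it commutes with adding constants. The estimator $\hat{\mathcal C}(Y_1,\dots,Y_N)$ is (2) under the empirical distribution [Brown, 2007]. We never assume that distributions are continuous.

## 3 Problem Formulation

We index values by the number $h$ of transitions that remain. The root has $h=n\ge1$, which is $T-t$ in the notation of Pariente and Indelman [2026a]. The optimal ICVaR values of $M$ are given by $Q_{M,0}=c$ and

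$$Q_{M,h}(b,a)=c(b,a)+\gamma\,\mathcal C\big(V_{M,h-1}(b')\big),\qquad V_{M,h}=\min_aQ_{M,h}(\cdot,a),$$

where $b'$ is the random next belief. They lie in $[0,H_h]$, where $H_h=\sum_{j=0}^h\gamma^j$. The *effective horizon* is $H=H_n$. It satisfies $1\le H\le n+1$ and $(1-\gamma)H\le1$.

A state of the PB-MDP is a particle belief $\bar b=\{(x_i,w_i)\}_{i=1}^{N_p}$, with nonnegative weights that are not all zero. We identify it with its normalized weighted distribution. Its cost is $\rho(\bar b,a)=\bar b\,c(\cdot,a)$. A transition under $a$, the procedure GenPF, has three steps:

1. Draw an observation $z$ from the predictive distribution of $(\bar b,a)$.
2. Draw $x_i'\sim T(\cdot|x_i,a)$, independently of each other and of $z$.
3. Set $w_i'=w_iO(z|x_i')$.

If all the new weights vanish, we keep the old weights. The optimal ICVaR values of the PB-MDP obey the recursion above and are denoted by $Q_h$ and $V_h$. The action value of a fixed policy $\pi$ is $Q_h^\pi$.

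## 4 ICVaR Policy Evaluation and Sparse Sampling

ICVaR Sparse Sampling draws $N_b$ independent successors $\bar b_i'$ for each action and recurses independently on each of them. It sets $\hat Q_0=\rho$ and

$$\hat Q_h(\bar b,a)=\rho(\bar b,a)+\gamma\,\hat{\mathcal C}\big(\{\hat V_{h-1}(\bar b_i')\}_{i=1}^{N_b}\big),\qquad \hat V_h=\min_a\hat Q_h(\cdot,a).$$

It recommends a minimizing action $\hat a$, with ties broken in a fixed order. ICVaR Policy Evaluation expands only the action of $\pi$ below the root, and returns $\hat Q^\pi_n$.

In online use, the planner grows a fresh tree after each transition. The ICVaR cost of this behavior in the PB-MDP is given by $J_0=\rho$ and

$$J_h(\bar b,a)=\rho(\bar b,a)+\gamma\,\mathcal C\big(J_{h-1}(\bar b',\hat a')\big),$$

where $\hat a'$ is recommended by a fresh tree of depth $h-1$ at $\bar b'$. The CVaR is taken over both $\bar b'$ and that tree, so the planner's own randomness counts as risk. By induction, $J_h\ge Q_h$.

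## 5 Performance Guarantees

The error has three sources: sampling at the root, the bias of repeated CVaR backups, and the bias of repeated minimization. Their sizes are

$$\varepsilon_{\rm conf}=\sqrt{\frac{\ln(1/\delta)}{\alpha N_b}},\qquad 
\varepsilon_{\rm risk}=H\min\Big\{\frac{1-\alpha}{\alpha},\sqrt{\frac{\ln(1/\alpha)}{\alpha N_b}}\Big\},\qquad
\varepsilon_{\rm act}=\sqrt{\frac{\big(H+(1-\alpha)H^2\big)\ln K}{\alpha N_b}}.$$

Define

$$\mathcal E(\delta)=\gamma H\min\{1,\ \varepsilon_{\rm conf}+\varepsilon_{\rm risk}+\varepsilon_{\rm act}\}.$$

Below, $C_0$, $c_0$ and $\delta_0$ are positive universal constants. Full proofs are in Appendix A.

### 5.1 ICVaR Policy Evaluation Guarantees

**Theorem 1.** For every policy $\pi$, particle belief $\bar b$, action $a$, $N_b\ge1$ and $\delta\in(0,1/2]$,

$$P\Big(|\hat Q_n^\pi(\bar b,a)-Q_n^\pi(\bar b,a)|\le C_0\gamma H\min\{1,\varepsilon_{\rm conf}+\varepsilon_{\rm risk}\}\Big)\ge1-\delta.$$

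### 5.2 ICVaR Sparse Sampling Guarantees

**Theorem 2.** Let $\bar b$ be any particle belief, and let $N_b\ge1$ and $\delta\in(0,1/2]$.

(a) With probability at least $1-\delta$,

$$|\hat V_n(\bar b)-V_n(\bar b)|\le\max_a|\hat Q_n(\bar b,a)-Q_n(\bar b,a)|\le C_0\,\mathcal E(\delta).$$

(b) For every $a$, we have $0\le J_n(\bar b,a)-Q_n(\bar b,a)\le C_0\,\mathcal E(1)$. Hence $J_n(\bar b,\hat a)\le V_n(\bar b)+3C_0\,\mathcal E(\delta)$ with probability at least $1-\delta$.

*Proof sketch.* We treat a successor and its whole subtree as one sample. The two forms in (2) then bound each backup from above and below by averages of independent variables. A CVaR backup can favor only events of probability about $\alpha$, and a minimum chooses among only $K$ estimates. Each level therefore contributes a logarithm of $K/\alpha$, and no union bound over the tree is needed. A total variance argument gives the right power of $H$ when $\alpha$ is close to one. ∎

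### 5.3 A Matching Lower Bound

**Theorem 3.** Let $n\ge2$, $\gamma\in[1/2,1]$, $\alpha\in(0,1]$, $K,N_b,N_p\ge1$ and $\delta\in(0,\delta_0]$. There are a finite POMDP with $K$ actions and a particle belief $\bar b$ such that

$$P\Big(|\hat V_n(\bar b)-V_n(\bar b)|\ge c_0\,\mathcal E(\delta)\Big)>\delta .$$

Thus Theorem 2(a) is optimal up to the value of $C_0$. The case $K=1$ shows the same for Theorem 1.

### 5.4 Guarantees for the Original POMDP

The preceding results, like (1), take the PB-MDP as the truth. To compare with $M$, we make a one-step assumption on the observation model:

$$O(z|x)\le g(z)\ \text{ for all }x,z,\qquad \int g(z)\,dz\le G. \tag{3}$$

Necessarily $G\ge1$, and $G=|Z|$ always works for finite $Z$. The logarithm of the best $G$ is essentially the maximal leakage of the observation channel [Issa et al., 2020]. Put

$$\kappa=1+\frac{G-1}{\alpha}.$$

In this subsection, $\bar b$ consists of $N_p$ independent samples from $b$ with equal weights.

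**Theorem 4.** Assume (3). Let $\delta\in(0,1/2]$ and $q=2+(n+1)\ln(K/\alpha)+\ln(1/\delta)$. With probability at least $1-\delta$,

$$\max_a|Q_n(\bar b,a)-Q_{M,n}(b,a)|\le\mathcal P(\delta):=28\sqrt{\frac q{N_p}}\ \sum_{j=0}^n(\gamma\sqrt\kappa)^jH_{n-j}.$$

Hence $\max_a|\hat Q_n(\bar b,a)-Q_{M,n}(b,a)|\le C_0\mathcal E(\delta)+\mathcal P(\delta)$ with probability at least $1-2\delta$.

**Theorem 5.** Let $\alpha\in(0,1)$, $\gamma\in(0,1]$ and $n,N_p\ge1$.

(a) For every $G\ge1$, there are a one-action POMDP satisfying (3) and a belief $b$ such that, almost surely,

$$V_n(\bar b)-V_{M,n}(b)\ge\frac{1-\alpha}{96}\,\gamma^n\min\Big\{1,\sqrt{\kappa^n/N_p}\Big\}.$$

(b) There are a one-action POMDP with two observations and two beliefs with the following property. Any estimator of $V_{M,n}(b)$ that sees $b$ only through $N_p$ independent samples has, on one of these beliefs, error at least $\frac16\gamma^n\min\{1,(\alpha^nN_p)^{-1/2}\}$ with probability at least $1/4$.

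### 5.5 Remarks

**Special cases.** In the range of Theorem 3, let $\epsilon/H$ be below a small universal constant. The branching factor that is necessary and sufficient for accuracy $\epsilon$ with confidence $1-\delta$ on all instances is

$$N_b\asymp\frac{H^4\ln(K/\alpha)+H^2\ln(1/\delta)}{\alpha\epsilon^2}\quad(\alpha\le\tfrac12),\qquad N_b\asymp\frac{H^3\ln K+H^2\ln(1/\delta)}{\epsilon^2}\quad(\alpha=1).$$

For $K\ge2$, the second formula remains valid whenever $1-\alpha\le1/(2H)$. By comparison, (1) requires $N_b\gtrsim\alpha^{-2n}/\epsilon^2$. At $\alpha=\gamma=1$, both (1) and Theorem 4.2 of Pariente and Indelman [2026b] require $N_b\gtrsim n^5\ln(KN_b)/\epsilon^2$.

**Convergence.** The rate in $N_b$ is exactly $N_b^{-1/2}$. The nonexpansiveness of CVaR in the supremum norm would by itself remove the exponential factor from (1). It would leave the term $n\ln(KN_b)$ and suboptimal powers of $H$.

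**Particles.** If $\gamma^2\kappa>1$, the sum in Theorem 4 is at most $(\gamma\sqrt\kappa)^n(1-1/(\gamma\sqrt\kappa))^{-2}$. Take $\gamma=1$, and fix $\alpha<1$, $G>1$, $K$ and $\delta$. For small $\epsilon$, the worst-case number of particles needed for accuracy $\epsilon$ then lies between $\Omega(\kappa^n/\epsilon^2)$ and $O(n\kappa^n/\epsilon^2)$. So risk aversion has an exponential price in the number of particles, but only a polynomial price in the branching factor.

**Scope.** Theorem 3 concerns the value estimates of sparse sampling, whose tree still has $(KN_b)^n$ leaves. It is not a lower bound on policy loss. Nor does it apply to other estimators, such as the multilevel methods developed for nested expectations [Syed and Wang, 2023; Şen et al., 2026]. Theorem 5(a) concerns the filter GenPF, whereas Theorem 5(b) applies to every filter initialized from $N_p$ samples.

## 6 Conclusions

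We found the worst-case error of ICVaR policy evaluation and ICVaR Sparse Sampling up to universal constants. The required branching factor is polynomial in the horizon and in $1/\alpha$. With two or more actions, its dependence on the horizon changes from $H^3$ to $H^4$ as the planner becomes risk-averse. An exponential dependence on the depth is unavoidable in the particle approximation, where the base is $1+(G-1)/\alpha$. The factor of order $n$ between our two bounds on the number of particles remains open.

## References

- M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- D. B. Brown. Large deviations bounds for estimating conditional value-at-risk. *Operations Research Letters*, 35, 2007.
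- Z. Deng, S. Khan and S. Zou. Near-optimal sample complexity for iterated CVaR reinforcement learning with a generative model. *AISTATS*, 2025.
- Y. Du, S. Wang and L. Huang. Provably efficient risk-sensitive reinforcement learning: Iterated CVaR and worst path. *ICLR*, 2023.
- M. R. Hardy and J. L. Wirch. The iterated CTE. *North American Actuarial Journal*, 8, 2004.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.
- I. Issa, A. B. Wagner and S. Kamath. An operational approach to information leakage. *IEEE Transactions on Information Theory*, 66, 2020.
- M. Kearns, Y. Mansour and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49, 2002.
- M. H. Lim, T. J. Becker, M. J. Kochenderfer, C. J. Tomlin and Z. N. Sunberg. Optimality guarantees for particle belief approximation of POMDPs. *JAIR*, 77, 2023.
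- M. Okamoto. Some inequalities relating to the partial sum of binomial probabilities. *Annals of the Institute of Statistical Mathematics*, 10, 1959.
- Y. Pariente and V. Indelman. Online risk-averse planning in POMDPs using iterated CVaR value function. arXiv:2601.20554, 2026a.
- Y. Pariente and V. Indelman. Risk-averse online POMDP planning via CVaR of the immediate cost with performance guarantees. arXiv:2609.35874, 2026b.
- M. M. C. R. Reaiche. A note on sample complexity of multistage stochastic programs. *Operations Research Letters*, 44, 2016.
- R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2, 2000.
- A. Ruszczyński. Risk-averse dynamic programming for Markov decision processes. *Mathematical Programming*, 125, 2010.
- B. Şen, Y. Hu and D. Kuhn. Multistage conditional compositional optimization. arXiv:2604.14075, 2026.
- A. Shapiro. On complexity of multistage stochastic programs. *Operations Research Letters*, 34, 2006.
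- Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*, 2023.

## A Proofs

Throughout the appendix,

$$N=N_b,\qquad\nu=\alpha N,\qquad\beta=1-\alpha,\qquad\ell=\ln(1/\alpha),\qquad\theta=\min\{\beta/\alpha,\sqrt{\ell/\nu}\}.$$

Thus $\varepsilon_{\rm risk}=H\theta$ and $\beta\le\ell\le\beta/\alpha$. Auxiliary Lemmas 1–4 are collected in Section A.5.

### A.1 Proofs of Theorems 1 and 2

We prove Theorem 2 for an arbitrary Borel MDP with costs $\rho\in[0,1]$, and write $s$ for its states. Theorem 1 is the case $K=1$. To see this, add time to the state, and let the single action mean $a$ at the root and $\pi$ afterwards.

**Step 1: Linear bounds on a backup.** Fix $h\ge1$ and $(s,a)$. A *branch* $\zeta$ is a successor $s'$ together with a tree of depth $h-1$ rooted at $s'$. It determines $Y=\hat V_{h-1}(s')\in[0,H]$ and a recommended action $\hat a'$. The estimate $\hat Q_h(s,a)$ is computed from $N$ i.i.d. branches.

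Let $\xi=\xi_{h,s,a}(\zeta)$ be a dual maximizer for $\mathcal C(J_{h-1}(s',\hat a'))$. Let $w\in[0,H]$ be a primal minimizer for $\mathcal C(Y)$. Define the deterministic quantities

$$\mu=\mathbb E[\xi Y],\qquad v=\mathbb E[\xi(Y-\mu)^2],\qquad \underline Q_h=\rho+\gamma\mu,\qquad\overline Q_h=\rho+\gamma\,\mathcal C(Y).$$

By (2), $\underline Q_h\le\overline Q_h$. At the same $(s,a)$, any two of $Q_h,\hat Q_h,J_h,\underline Q_h,\overline Q_h$ differ by at most $\gamma H$. We call this the *trivial bound*.

With $\bar\xi=\frac1N\sum_i\xi_i$, put

$$D=-\frac1N\sum_i\xi_i(Y_i-\mu)+H|\bar\xi-1|,\qquad F=\frac1\nu\sum_i\big[(Y_i-w)^+-\mathbb E(Y-w)^+\big].$$

We claim that, for every realization of the tree,

$$\underline Q_h-\gamma D\le\hat Q_h\le\overline Q_h+\gamma F. \tag{4}$$

The upper bound follows by using $w$ in the empirical primal problem. For the lower bound, let $\hat w\in[0,H]$ be an empirical minimizer. Since $0\le\xi_i\le1/\alpha$,

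$$\hat{\mathcal C}(Y_1,\dots,Y_N)\ge\hat w+\frac1N\sum_i\xi_i(Y_i-\hat w)=\mu+\frac1N\sum_i\xi_i(Y_i-\mu)+(\bar\xi-1)(\mu-\hat w)\ge\mu-D.$$

The three averages involved have centered summands, with these bounds:

- $\xi(Y-\mu)$ is bounded by $H/\alpha$ and has variance at most $v/\alpha$.
- $\xi-1$ is bounded by $1/\alpha$ and has variance at most $\beta/\alpha$.
- $\alpha^{-1}[(Y-w)^+-\mathbb E(Y-w)^+]$ is bounded by $H/\alpha$. Its variance is at most $H^2/\alpha$, because $P(Y>w)\le\alpha$.

Lemma 1 therefore gives, for $x>0$,

$$P\Big(D>2\sqrt{\frac{(v+\beta H^2)x}{\nu}}+\frac{Hx}\nu\Big)\le3e^{-x},\qquad P\Big(F>H\sqrt{\frac{2x}\nu}+\frac{Hx}\nu\Big)\le e^{-x}. \tag{5}$$

**Step 2: Upward bias.** Let $d_h=\sup_{s,a}(\overline Q_h-Q_h)$. We show that

$$d_n\le2\gamma H\min\{1,\varepsilon_{\rm risk}\}. \tag{6}$$

By the trivial bound we may assume $\theta\le1$. Since $\hat V_0=V_0$, we have $d_1=0$.

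For $h\ge2$, consider a branch. Let $F'$ be the variable $F$ at its root $s'$, for an action that minimizes $Q_{h-1}(s',\cdot)$. By (4),

$$Y\le V_{h-1}(s')+d_{h-1}+\gamma F'.$$

Subadditivity gives $d_h\le\gamma d_{h-1}+\gamma^2\mathcal C(F')$. We bound $\mathcal C(F')$ in two ways.

First, $F'$ has mean zero. Also $F'\ge-H$, because $\alpha^{-1}\mathbb E(Y-w)^+\le H$ at every node. Hence

$$\mathcal C(F')\le\frac{\mathbb E(F'+H)}\alpha-H=\frac{H\beta}\alpha.$$

Second, the inequality $e^u\le1+u+u^2$ for $u\le1$ gives $\mathbb E[e^{\lambda F'}\mid s']\le\exp(\lambda^2H^2/\nu)$ for $0<\lambda\le\nu/H$. Jensen's inequality in the dual form of (2) then yields

$$\mathcal C(F')\le\frac1\lambda\ln\frac{\mathbb Ee^{\lambda F'}}\alpha\le\frac\ell\lambda+\frac{\lambda H^2}\nu.$$

If $\theta\ne\beta/\alpha$, then $0<\ell\le\nu$, and we may take $\lambda=\sqrt{\ell\nu}/H$. In either case $\mathcal C(F')\le2H\theta$. Summing the recursion proves (6).

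**Step 3: Downward bias.** We show that

$$J_n(s,a)-\underline Q_n(s,a)\lesssim\gamma H\min\{1,\varepsilon_{\rm risk}+\varepsilon_{\rm act}\}. \tag{7}$$

Define an auxiliary process with expectation $\tilde{\mathbb E}$, starting from $(s_0,a_0)=(s,a)$. For $t=1,\dots,n$, draw a fresh branch $\zeta_t$ of $(s_{t-1},a_{t-1})$, from the branch law reweighted by $\xi_{n-t+1,s_{t-1},a_{t-1}}$. Let $s_t$, $a_t$ and $Y_t$ be its root, recommended action and estimated value. Put $\rho_t=\rho(s_t,a_t)$. By the choice of $\xi$,

$$J_n(s,a)=\tilde{\mathbb E}\sum_{t=0}^n\gamma^t\rho_t.$$

For $1\le t<n$, let $\mu_t$ and $v_t$ be the quantities $\mu$ and $v$ at $(n-t,s_t,a_t)$. They are the conditional mean and variance of $Y_{t+1}$ given $\zeta_1,\dots,\zeta_t$. Let $D_t$ be the variable $D$ for action $a_t$ at the root of the tree in $\zeta_t$. Then (4) gives

$$Y_t\ge\rho_t+\gamma\mu_t-\gamma D_t. \tag{8}$$

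Moreover, $Y_n=\rho_n$ and $\underline Q_n(s,a)=\rho_0+\gamma\tilde{\mathbb E}Y_1$. Iterating (8) in expectation,

$$J_n(s,a)-\underline Q_n(s,a)\le\gamma\sum_{t=1}^{n-1}\gamma^t\,\tilde{\mathbb E}D_t. \tag{9}$$

*The case $K=1$.* Here $\xi$ is a function of $s'$ alone. Given $s_t$, the tree in $\zeta_t$ therefore has its original law, and the first term of $D_t$ has mean zero.

We have $\mathbb E|\bar\xi-1|\le\sqrt{\beta/\nu}$. Since $(\xi-1)^+\le\beta\xi$, we also have $\mathbb E|\bar\xi-1|\le2\mathbb E(\xi-1)^+\le2\beta$. Thus $\tilde{\mathbb E}D_t\le2H\theta$, and (7) follows from (9) and the trivial bound.

*The case $K\ge2$.* For a tree of positive depth, let $x^*$ be the least $x\ge0$ such that

$$D\le2\sqrt{(v+\beta H^2)x/\nu}+Hx/\nu$$

holds for all $K$ actions at its root. Under the original law, (5) gives $P(x^*>x)\le3Ke^{-x}$. Conditionally on the past, the law of $\zeta_t$ has density at most $1/\alpha$ with respect to the original law. Integrating the tail shows that the tree in $\zeta_t$ satisfies

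$$\tilde{\mathbb E}x^*\le L:=1+\ln(3K/\alpha).$$

By the Cauchy–Schwarz inequality,

$$\tilde{\mathbb E}D_t^+\le2\sqrt{(\tilde{\mathbb E}v_t+\beta H^2)L/\nu}+HL/\nu. \tag{10}$$

Next we bound the total variance. The idea comes from the tabular analysis of Azar et al. [2013]; here it is applied to the random estimates $Y_t$. Put $R_t=H-Y_t\in[0,H]$. From (8) and $(1-\gamma)\mu_t\le1$, we get $R_t\le(H-\mu_t)+1+D_t^+$. Hence $R_t^2-(H-\mu_t)^2\le2H(1+D_t^+)$, and

$$\tilde{\mathbb E}v_t=\tilde{\mathbb E}R_{t+1}^2-\tilde{\mathbb E}(H-\mu_t)^2\le\tilde{\mathbb E}R_{t+1}^2-\tilde{\mathbb E}R_t^2+2H(1+\tilde{\mathbb E}D_t^+).$$

Summation by parts gives $\sum_{t=1}^{n-1}\gamma^t(\tilde{\mathbb E}R_{t+1}^2-\tilde{\mathbb E}R_t^2)\le H^2$. With $S=\sum_{t=1}^{n-1}\gamma^t\tilde{\mathbb E}D_t^+$, we obtain

$$\sum_{t=1}^{n-1}\gamma^t\,\tilde{\mathbb E}v_t\le3H^2+2HS.$$

Now sum (10) with weights $\gamma^t$ and apply Cauchy–Schwarz again:

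$$S\le2\sqrt{\frac{HL}\nu\big(3H^2+\beta H^3+2HS\big)}+\frac{H^2L}\nu\le2H\sqrt{\frac{H(3+\beta H)L}\nu}+\frac S2+\frac{5H^2L}\nu.$$

So $S\le7H\sqrt u+10Hu$, where $u=H(1+\beta H)L/\nu$. By (9) and the trivial bound,

$$J_n-\underline Q_n\le17\gamma H\min\{1,\sqrt u\}.$$

Finally, $L\lesssim\ln K+\ell$. If $\alpha\ge1/2$, then $\ell\le\ln K$, so $\sqrt u\lesssim\varepsilon_{\rm act}$. If $\alpha<1/2$, then $\sqrt u\lesssim\varepsilon_{\rm act}+H\sqrt{\ell/\nu}$. In that case $H\beta/\alpha\ge1$, so $\min\{1,H\sqrt{\ell/\nu}\}=\min\{1,\varepsilon_{\rm risk}\}$. This proves (7).

**Step 4: Combining the bounds.** Since $\underline Q_n\le\overline Q_n$,

$$J_n-Q_n\le(J_n-\underline Q_n)+(\overline Q_n-Q_n)\lesssim\mathcal E(1).$$

This is the first claim of (b).

For (a), take $x=\ln(4K/\delta)$, so that $\sqrt{x/\nu}\lesssim\varepsilon_{\rm conf}+\varepsilon_{\rm act}$. If $x>\nu$, the trivial bound suffices. Otherwise (5) shows that, with probability at least $1-\delta$, every root action has $\max\{D,F\}\le4H\sqrt{x/\nu}$. By (4) and $Q_n\le J_n$,

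$$-(J_n-\underline Q_n)-\gamma D\le\hat Q_n-Q_n\le d_n+\gamma F.$$

Now (6) and (7) give (a). On the event in (a), $Q_n(s,\hat a)\le V_n(s)+2C_0\mathcal E(\delta)$, which completes (b). ∎

### A.2 Proof of Theorem 3

**The instances.** Take a single possible observation and root weights $(1,0,\dots,0)$. The weights never change, so the PB-MDP acts as the underlying MDP of the first particle. It is therefore enough to construct finite MDPs.

Let $k=\max\{1,\lfloor H/4\rfloor\}$ and $W=\sum_{j=2k}^n\gamma^j$. Then $2k\le n$, $k\ge H/8$ and $W\ge H/16$. For the last claim, $W\ge H-2k\ge H/2$ when $H\ge4$, and $W\ge\gamma^2\ge1/4$ otherwise.

The state records the time and whether the system is *alive*. The system starts alive. At transition $j\le2k$, it survives with probability $p_j$ and otherwise dies permanently. After time $2k$, its status is frozen. The cost is one at each time $2k,\dots,n$ at which it is alive, and zero otherwise. Placing the probability of the costly outcome near $\alpha$, as we do below, is a device also used by Deng et al. [2025].

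In Case 2, all $K$ actions have these dynamics. In the other cases, only the first action does. Every other action costs one and leads to an absorbing state in which all actions cost one. Its true and estimated values are the largest possible, so it changes neither $V$ nor $\hat V$.

By positive homogeneity, the root values are $V_n=Wu$ and $\hat V_n=W\hat u$. Here $u$ and $\hat u$ result from $2k$ undiscounted backups of the indicator of being alive at time $2k$. In particular, $u=\prod_j\min\{1,p_j/\alpha\}$. All node estimates below are on this normalized scale.

**A reduction.** Let $\tau=\min\{1,\max(\varepsilon_{\rm conf},\varepsilon_{\rm risk},\varepsilon_{\rm act})\}$. Since $\mathcal E(\delta)\le3H\tau$, we need $|\hat u-u|\gtrsim\tau$ with probability greater than $\delta$. We take $\delta_0\le e^{-10}$.

For $x\ge1$, we have $\mathcal E(e^{-x})\le3H\tau\sqrt x$. Integrating the tail bound of Theorem 2 gives $\mathbb E(\hat u-u)^2\lesssim\tau^2$. Suppose that

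$$\mathbb E|\hat u-u|\gtrsim\tau. \tag{11}$$

Then the Paley–Zygmund inequality gives $|\hat u-u|\gtrsim\tau$ with probability at least a positive universal constant, and we choose $\delta_0$ below that constant. Thus (11) suffices.

Let $\nu_0$ be a sufficiently large universal constant. At an alive node, $B_i$ indicates that the $i$th sampled successor is alive, and $\hat p=\frac1N\sum_iB_i$.

**Case 1: $\varepsilon_{\rm conf}$ is the largest term, or $\nu\le\nu_0$.** Here $\tau\lesssim\min\{1,\varepsilon_{\rm conf}\}$. Take $p_1=p=\alpha/2$, and $p_j=1$ for $j>1$. Then $u-\hat u\ge(p-\hat p)/\alpha$.

If $Np(1-p)\ge1$, apply Lemma 2(ii) with $L=\frac12\ln(1/\delta)$. It gives $u-\hat u\gtrsim\min\{1,\varepsilon_{\rm conf}\}$ with probability at least $\sqrt\delta>\delta$.

Otherwise $Np<2$. Then $\hat p=0$ with probability $(1-p)^N\ge4^{-Np}\ge1/16$, and on this event $u-\hat u=1/2$.

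**Case 2: $\varepsilon_{\rm act}$ is the largest term.** Then $K\ge2$. Take all $p_j$ equal to $p=\alpha(1-\frac1{2k})$, so that $u=(p/\alpha)^{2k}\ge1/4$. Define $\eta$ by $\mathbb E\min_a\hat p_a=p(1-\eta)$. Lemma 2(iii) and $p\le\alpha$ give

$$\eta\gtrsim\min\Big\{1-p,\sqrt{(1-p)\ln K/\nu}\Big\}.$$

Let $U_j$ be the estimate at an alive node with $j$ backups remaining. Bound it by the estimate of the action with the smallest $\hat p_a$, and use $w=0$ in (2). This gives $U_j\le\frac1\nu\sum_iB_iU^{(i)}$. The $U^{(i)}$ are copies of $U_{j-1}$ that are independent of all the survival indicators at this node. Hence

$$\mathbb EU_j\le(p/\alpha)(1-\eta)\,\mathbb EU_{j-1},$$

and so

$$u-\mathbb E\hat u\ge\tfrac14\big(1-(1-\eta)^{2k}\big)\ge\tfrac18\min\{1,2k\eta\}.$$

We have $2k(1-p)=2k\beta+\alpha\ge\max\{1,2k\beta\}$ and $k\ge H/8$. Therefore $2k\eta\gtrsim\min\{1,\varepsilon_{\rm act}\}$, which proves (11).

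**Case 3: $\varepsilon_{\rm risk}$ is the largest term, $\nu>\nu_0$ and $\alpha\ge e^{-10}$.** Take all $p_j=\alpha$, so that $u=1$. Now $U_0=1$ and $U_j=\hat{\mathcal C}(B_1U^{(1)},\dots,B_NU^{(N)})$, with the $U^{(i)}$ as above.

Let $\mathcal G$ be the event that every $U^{(i)}$ is at least $1/2$. It is independent of the $B_i$. In (2), use $w=1/2$ on $\mathcal G\cap\{\hat p>\alpha\}$ and $w=0$ elsewhere. This gives

$$U_j\le\frac1\nu\sum_iB_iU^{(i)}-\mathbf 1_{\mathcal G}\frac{(\hat p-\alpha)^+}{2\alpha}. \tag{12}$$

In particular, $\mathbb EU_j$ is nonincreasing in $j$.

Changing one argument of $\hat{\mathcal C}$ within $[0,1]$ changes its value by at most $1/\nu$. If $\mathbb EU_{j-1}\ge3/4$, the bounded differences inequality and a union bound therefore give $P(\mathcal G^c)\le Ne^{-\alpha^2N/8}$. This is at most $1/2$ when $\nu_0$ is large. For such $j$, (12) and Lemma 2(i) yield

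$$\mathbb EU_{j-1}-\mathbb EU_j\ge\tfrac1{16}\min\{\beta,\sqrt{\beta/\nu}\}\ge\alpha\theta/16.$$

Consequently $1-\mathbb E\hat u\ge\min\{1/4,k\alpha\theta/8\}\gtrsim\tau$.

**Case 4: $\varepsilon_{\rm risk}$ is the largest term, $\nu>\nu_0$ and $\alpha<e^{-10}$.** Let $\eta=\frac1{160}\min\{1,\sqrt{\ell/\nu}\}$. Take $p_j=1$ for odd $j$ and $p_j=\alpha(1-\eta)$ for even $j$. Then $u=(1-\eta)^k$. The deterministic transitions allow the CVaR backup to select overestimates.

We claim that an alive node at an even time up to $2k$ has estimate exactly one with probability at least $1-\eta$. This is true at time $2k$. For the backward induction, note that the empirical CVaR of numbers in $[0,1]$ equals one whenever at least $\nu$ of them equal one.

Consider an alive node at an odd time. By induction, its children independently have estimate one with probability at least $p'=\alpha(1-2\eta)$. We have $p'(1-p')\ge\alpha/2$. Apply Lemma 2(ii) with $L=\ell/2$. The deviation it provides is at least $\frac\alpha{80}\min\{1,\sqrt{\ell/\nu}\}=2\alpha\eta$, so

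$$P\big(\mathrm{Bin}(N,p')\ge\nu\big)\ge\sqrt\alpha\ge2\alpha.$$

Thus this node has estimate one with probability at least $2\alpha$.

An alive node at the preceding even time has $N$ independent children of this kind. By Chebyshev's inequality, its estimate differs from one with probability at most $P(\mathrm{Bin}(N,2\alpha)<\nu)\le2/\nu$. This is at most $\eta$ when $\nu_0\ge320^2$, which proves the claim.

With probability at least $1/2$, therefore,

$$\hat u-u=1-(1-\eta)^k\ge\tfrac12\min\{1,k\eta\}\gtrsim\tau .\qquad∎$$

### A.3 Proof of Theorem 4

We may discard observations with $g(z)=0$.

**Step 1: Particles along a fixed history.** Fix a sequence $\chi$ of actions and observations. Run the filter along it, and let $\omega$ denote the particle randomness, including the initial sample. Give each particle the *raw weight*

$$w_i=\prod_t\frac{O(z_t|x_{i,t})}{g(z_t)}\in[0,1].$$

The pairs $(x_i,w_i)$ are i.i.d. Let $m=m(\chi)=\mathbb Ew_i$. We consider only histories with $m>0$; the empty history has $m=1$. Write $b_\chi$ and $\bar b_\chi$ for the exact and particle beliefs. Bayes' rule gives $\mathbb E[w_if(x_i)]=m\,b_\chi f$.

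For $f:X\to[0,1]$, put $\hat m=\frac1{N_p}\sum_iw_i$, $\hat m_f=\frac1{N_p}\sum_iw_if(x_i)$ and

$$U_f=\frac{|\sqrt{\hat m_f}-\sqrt{m\,b_\chi f}|+|\sqrt{\hat m}-\sqrt m|}{\sqrt m}.$$

If $\hat m>0$, the weights have never all vanished, so $\bar b_\chi f=\hat m_f/\hat m$. If $\hat m=0$, then $U_f\ge1$. In both cases the first inequality below holds, and the second follows from Lemma 3:

$$\Big|\sqrt{\bar b_\chi f}-\sqrt{b_\chi f}\Big|\le U_f,\qquad\|U_f\|_q\le2\sqrt{\frac q{N_pm}}. \tag{13}$$

In particular, $|\bar b_\chi f-b_\chi f|\le2U_f$.

**Step 2: The effect of one CVaR backup.** Fix an action $a$, and put

$$f_z(x)=\int T(dx'|x,a)\frac{O(z|x')}{g(z)},\qquad r(z)=b_\chi f_z\in[0,1].$$

The exact and particle observation densities are $p(z)=g(z)r(z)$ and $\bar p(z)=g(z)\,\bar b_\chi f_z$. Also $m(\chi az)=m(\chi)r(z)$.

Let $\omega'$ be the independent noise used to propagate the particles once more. We write $\mathbb E_p$ and $\mathcal C_p$ for expectation and CVaR over $z\sim p$ and $\omega'$, with $\omega$ fixed. By (3), $\mathbb E_p[1/r]\le G$. Hence every admissible $\xi$ satisfies

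$$\mathbb E_p[\xi/r]=1+\mathbb E_p[\xi(1/r-1)]\le1+(G-1)/\alpha=\kappa.$$

Suppose that $U(\omega,z,\omega')\ge0$ has $L^q(\omega,\omega')$ norm at most $u$ for each $z$ with $r(z)>0$. For every admissible $\xi$, Hölder's inequality gives

$$\big(\mathbb E_p[\xi U^2/r]\big)^{q/2}\le\kappa^{q/2-1}\,\mathbb E_p[\xi U^q/r]\le\kappa^{q/2-1}\alpha^{-1}\,\mathbb E_p[U^q/r].$$

The right side does not involve $\xi$. Maximize over $\xi$, average over $\omega$, and use $G\le\kappa$. The result is

$$\Big\|\sqrt{\mathcal C_p(U^2/r)}\Big\|_{L^q(\omega)}\le\sqrt\kappa\,\alpha^{-1/q}u. \tag{14}$$

**Step 3: Recursion.** Let $\Delta_h(\chi)=\max_a|Q_h(\bar b_\chi,a)-Q_{M,h}(b_\chi,a)|$ and $\lambda=\gamma\sqrt\kappa\,(K/\alpha)^{1/q}$. We prove by induction that, for every $\chi$,

$$\|\Delta_h(\chi)\|_q\le B_h\sqrt{\frac q{N_p\,m(\chi)}},\qquad B_0=4K^{1/q},\quad B_h=4K^{1/q}+\lambda(6H_{h-1}+B_{h-1}). \tag{15}$$

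The $L^q$ norm of a maximum of $K$ variables is at most $K^{1/q}$ times their largest norm. With (13), this proves the case $h=0$.

For $h\ge1$, fix $a$ and set $Y(z,\omega')=V_{h-1}(\bar b_{\chi az})$. Then

$$|Q_h(\bar b_\chi,a)-Q_{M,h}(b_\chi,a)|\le2U_{c(\cdot,a)}+\gamma|\mathcal C_{\bar p}(Y)-\mathcal C_p(Y)|+\gamma\,\mathcal C_p\big(\Delta_{h-1}(\chi az)\big). \tag{16}$$

Write $\sigma=\sqrt{q/(N_pm(\chi))}$. By (13), the first term has norm at most $4\sigma$.

For the second term, we claim that almost surely

$$|\mathcal C_{\bar p}(Y)-\mathcal C_p(Y)|\le3H_{h-1}\sqrt{\mathcal C_p(U_{f_z}^2/r)}.$$

If $\hat m=0$, this holds because $U_{f_z}^2/r\ge1$. On $\{\hat m>0\}$, the density $\bar p$ almost surely gives no mass to $\{r=0\}$, because $\mathbb E\int_{\{r=0\}}g\,\hat m_{f_z}\,dz=0$. By (13), the ratio $\Lambda=\bar p/p$ satisfies $(\sqrt\Lambda-1)^2\le U_{f_z}^2/r$. Lemma 4 now gives the claim. By (13) and (14), the second term has norm at most $6\gamma H_{h-1}\sqrt\kappa\,\alpha^{-1/q}\sigma$.

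For the third term, Cauchy–Schwarz in (2) gives $\mathcal C_p(\Delta_{h-1})\le\sqrt{\mathcal C_p(\Delta_{h-1}^2)}$. Apply (14) to $U=\sqrt{r(z)}\,\Delta_{h-1}(\chi az)$. For each $z$, this has norm at most $B_{h-1}\sigma$ by induction. So the third term has norm at most $\gamma\sqrt\kappa\,\alpha^{-1/q}B_{h-1}\sigma$.

Adding the three bounds and maximizing over $a$ proves (15).

**Step 4: Conclusion.** Unrolling (15) gives $B_n\le10K^{1/q}\sum_{j=0}^n\lambda^jH_{n-j}$. At the empty history, Markov's inequality gives $\Delta_n\le\delta^{-1/q}B_n\sqrt{q/N_p}$ with probability at least $1-\delta$. By the choice of $q$,

$$\delta^{-1/q}K^{1/q}(K/\alpha)^{n/q}\le e.$$

Since $10e<28$, the first claim follows. The second follows by applying Theorem 2 conditionally on $\bar b$. ∎

### A.4 Proof of Theorem 5

**Part (a).** Let $\kappa'=\min\{\kappa,N_p^{1/n}\}\ge1$. The state is $(t,\phi,y)$, where $t$ is the time, $\phi$ is uniform on the circle $\mathbb R/\mathbb Z$, and $y$ is an independent fair bit. Both $\phi$ and $y$ are redrawn at each transition. The cost is $y$ at time $n$ and zero earlier.

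The observation is a blank symbol with probability $\beta$. Otherwise it is uniform on the arc $[\phi,\phi+1/\kappa')$. Take $g=\beta$ at the blank and $g=\alpha\kappa'$ on the circle. The total mass is $\beta+\alpha\kappa'\le G$, so (3) holds. Observations carry no information about $y$, so $V_{M,n}(b)=\gamma^n/2$.

We bound the PB-MDP value from below by choosing an admissible $\xi$ at each transition. For the first $n-1$ transitions, take $\xi=\alpha^{-1}\mathbf 1\{\text{not blank}\}$.

For the last transition, let $S$ be the weighted mean of the particles' final bits, minus $1/2$. Given the observations and weights, $S$ is symmetric. Take $\xi=1/2$ on a blank, and

$$\xi=\frac1\alpha\Big(1-\frac\beta2+\frac\beta2\operatorname{sign}S\Big)$$

otherwise. Conditionally on the past, this is admissible and $\mathbb E[\xi S]=\frac\beta2\mathbb E[|S|\mid\text{not blank}]$. Therefore

$$V_n(\bar b)-\frac{\gamma^n}2\ge\frac{\beta\gamma^n}2\,\mathbb E\big[|S|\ \big|\ \text{no observation is blank}\big].$$

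Under this conditioning, the number $I$ of particles with positive raw weight is binomial, with $N_p$ trials and mean $\bar I=N_p/\kappa'^{\,n}\ge1$. If $I\ge1$, these particles have equal weights, and Lemma 2(i) gives $\mathbb E[|S|\mid I]\ge1/(8\sqrt I)$. Also

$$P(1\le I\le4\bar I)\ge1-e^{-1}-\tfrac14>\tfrac13.$$

So the conditional expectation of $|S|$ is at least $1/(48\sqrt{\bar I})$. Since $1/\bar I=\min\{1,\kappa^n/N_p\}$, part (a) follows.

**Part (b).** Let $\epsilon=\frac16\min\{1,(\alpha^nN_p)^{-1/2}\}$. The state holds the time, a fixed lifetime $L\in\{0,\dots,n\}$ and a fixed bit $y$. The observation at time $t$ is $\mathbf 1\{L\ge t\}$. The cost is $y$ at time $n$ and zero earlier.

Under both beliefs $b^\pm$, let $P(L\ge t)=\alpha^t$ for $t\le n$, and let $y=0$ when $L<n$. Let $P(y=1\mid L=n)=\frac12\pm\epsilon$.

At each step, the branch in which the lifetime continues has conditional probability exactly $\alpha$, and the other branch has value zero. Hence $V_{M,n}(b^\pm)=\gamma^n(\frac12\pm\epsilon)$.

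The relative entropy between the laws of the two samples is

$$N_p\,\alpha^n\cdot2\epsilon\ln\frac{1+2\epsilon}{1-2\epsilon}\le12N_p\alpha^n\epsilon^2\le\frac13.$$

By Pinsker's inequality, their total variation distance is below $1/2$. The events that the estimate is within distance less than $\gamma^n\epsilon$ of each of the two values are disjoint. Hence the two failure probabilities sum to at least $1/2$. ∎

### A.5 Auxiliary Results

**Lemma 1** (Bernstein's inequality; Boucheron et al., 2013, Theorem 2.10). Let $X_1,\dots,X_N$ be i.i.d. and centered, with $|X_i|\le B$ and variance at most $\sigma^2$. For $x>0$, their mean satisfies

$$P\Big(\bar X>\sqrt{2\sigma^2x/N}+Bx/(3N)\Big)\le e^{-x}.$$

**Lemma 2** (Binomial anti-concentration). Let $\hat p\sim\mathrm{Bin}(N,p)/N$, with $0<p<1$, and let $v=p(1-p)$.

(i) $\mathbb E(\hat p-p)^+=\mathbb E(p-\hat p)^+\ge\frac14\min\{v,\sqrt{v/N}\}$.

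(ii) If $Nv\ge1$ and $L\ge5$, then for either sign,

$$P\Big(\pm(\hat p-p)\ge\tfrac1{40}\min\{v,\sqrt{vL/N}\}\Big)\ge e^{-L}.$$

(iii) For $K\ge2$ independent copies, $\mathbb E\max_a(p-\hat p_a)\gtrsim\min\{v,\sqrt{v\ln K/N}\}$.

*Proof.* Let $S=\pm N(\hat p-p)$ and $\sigma^2=Nv$. Then $\mathbb ES^4\le\sigma^2+3\sigma^4$. By Hölder's inequality,

$$\mathbb E|S|\ge\frac{\sigma^3}{\sqrt{\mathbb ES^4}}\ge\tfrac12\min\{\sigma^2,\sigma\}.$$

Since $\mathbb ES=0$, this proves (i).

If $\sigma\ge1$, then $\sigma/4\le\mathbb ES^+\le\sigma/8+\sigma\sqrt{P(S\ge\sigma/8)}$. So $P(S\ge\sigma/8)\ge1/64$.

For (ii), split the trials into $j=\max\{1,\lfloor\min(Nv/2,L/5)\rfloor\}$ blocks of nearly equal size. Each block sum has variance at least $\max\{1,Nv/(2j)\}$. Applying the preceding bound to every block gives

$$P\big(S\ge\sqrt{jNv/128}\big)\ge64^{-j}\ge e^{-L}.$$

Since $j\ge\min\{Nv,L\}/10$, this proves (ii).

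For (iii), Jensen's inequality in the last copy shows that the expectation is at least $\mathbb E\max_{a<K}(p-\hat p_a)^+$. If $Nv<1$ or $K\le e^5+1$, use (i). Otherwise use (ii) with $L=\ln(K-1)$. At least one of the $K-1$ copies then has the stated deviation with probability at least $1-1/e$. ∎

**Lemma 3** (Square-root deviations, after Okamoto, 1959). If $\bar X$ is the mean of $N$ i.i.d. variables in $[0,1]$ with mean $\mu$, then $\|\sqrt{\bar X}-\sqrt\mu\|_q\le\sqrt{q/N}$ for all $q\ge2$.

*Proof.* By Hoeffding [1963, Theorem 1], the tail of $\bar X$ beyond a point $y$ on either side of $\mu$ has probability at most $e^{-N\,\mathrm{kl}(y,\mu)}$, where $\mathrm{kl}$ is the binary relative entropy. Relative entropy dominates squared Hellinger distance, so $\mathrm{kl}(y,\mu)\ge(\sqrt y-\sqrt\mu)^2$. Hence $P(|\sqrt{\bar X}-\sqrt\mu|\ge t)\le2e^{-Nt^2}$. The $q$th moment is therefore at most

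$$2\,\Gamma(q/2+1)N^{-q/2}\le2(q/2)^{q/2}N^{-q/2}\le(q/N)^{q/2}.\qquad∎$$

**Lemma 4** (Change of measure). Let $Y\in[0,R]$, and let $\bar P$ have density $\Lambda$ with respect to $P$. Then

$$|\mathcal C_{\bar P}(Y)-\mathcal C_P(Y)|\le3R\,d,\qquad\text{where }d^2=\mathcal C_P\big((\sqrt\Lambda-1)^2\big).$$

*Proof.* Let $w$ and $\xi$ be the optimizers of Section 2.2 under $P$, so that $\alpha^{-1}(Y-w)^+=\xi(Y-w)$. Let $\bar w$ be a primal minimizer under $\bar P$. We take $w,\bar w\in[0,R]$. By (2),

$$\bar w+\mathbb E_P[\Lambda\xi(Y-\bar w)]\le\mathcal C_{\bar P}(Y)\le w+\mathbb E_P[\Lambda\xi(Y-w)].$$

Replacing $\Lambda$ by one turns both outer expressions into $\mathcal C_P(Y)$. The difference of the two CVaRs is therefore at most $R\,\mathbb E_P[\xi|\Lambda-1|]$ in absolute value.

Since $|\Lambda-1|\le2|\sqrt\Lambda-1|+(\sqrt\Lambda-1)^2$, Cauchy–Schwarz bounds this by $R(2d+d^2)$. That proves the lemma when $d\le1$. When $d>1$, the difference is at most $R\le 3Rd$. ∎
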